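# Doubly exponential samples for k-characteristic biRFSA languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latteux, Lemay, Roos and Terlutte proved that, for every $k$, the $k$-characteristic biRFSA languages are identifiable in the limit from positive data. Their characteristic sample contains all words of the target up to a certain length, and much smaller samples suffice in their examples. We show that little can be saved in the worst case. Fix an alphabet of $\sigma\ge 2$ letters. For targets whose canonical RFSA has at most $n$ states, the worst-case number of examples needed lies between $\sigma^{k+2^{n-O(\sqrt n)}}$ and $\sigma^{k+2^{n+1}}$ for large $n$. The lower bound holds for every learner, whatever its running time and its hypotheses, and is doubly exponential already for $k=0$. For a second series of targets, every characteristic sample contains an inverse polynomial fraction of the original one.

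## 1 Introduction

This paper deals with the amount of positive data needed to identify a language in the limit [5]. We measure it by the number of words in a characteristic sample.

**Definition 1** *A* learner *is a map $M$ from finite sets of words to descriptions of languages. A finite set $S_L\subseteq L$ is a* characteristic sample *of $L$ for $M$ if $M(S)$ describes $L$ for all finite $S$ with $S_L\subseteq S\subseteq L$. The learner* identifies *a family if each language of the family has a characteristic sample for it.*

Bideterministic languages are identifiable with small samples [2]. Latteux, Lemay, Roos and Terlutte [9] extended their identifiability to the $k$-characteristic biRFSA languages, which form an increasing sequence of families exhausting the biRFSA languages. The sample they propose for a target $L$ is
$$T_L=L\cap\Sigma^{\le 2p+k+1},$$
where $p$ is the greatest length of a word used to represent a state of the canonical RFSA. They point out that this sample is very large, and give examples where a small part of it is enough. We know of no published lower bound for these families.

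We prove two such bounds, over any fixed alphabet of $\sigma\ge2$ letters and for every $k\ge 0$. Some targets with at most $n$ states require $\sigma^{k+2^{n-O(\sqrt n)}}$ examples (Theorem 17), which is optimal up to the term $O(\sqrt n)$. For other targets, $T_L$ is doubly exponential in the number of states and can be reduced by at most a polynomial factor (Theorem 18).

The principle behind such bounds is Angluin's [1]: a characteristic sample of $L$ lies in no smaller language of the family. Its simplest application deletes one word from a finite target. Kuriyama [8] recently used such deletions to rule out polynomial data for certain families of multiple context-free languages. But a finite language with $n$ states has fewer than $\sigma^n$ words, so our targets have to be infinite. Lower bounds for non deterministic automata are also known when negative examples are available [6]. They come from the difficulty of distinguishing small automata from one another. This cannot account for our bound either, since there are only $2^{O(n^2)}$ automata with $n$ states. Our main task is to build very large $k$-characteristic automata that imitate a small one on any given sample.

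One ingredient is a binary counter that restarts after a mistake. The use of counters to make an NFA reject only long words is classical [4,7]. The closest construction is Ryzhikov's [12], which gives length $2^{(n-2)/3}$ with $n$ states and two letters. We use a variant with essentially one state per bit.

## 2 Preliminaries

The alphabet $\Sigma$ has $\sigma\ge2$ letters, among them $a$ and $b$. We write $u^R$ for the reverse of $u$ and $\mathrm{pref}(u)$ for its set of prefixes. The right and left residuals of $L$ are the languages $u^{-1}L=\{v\mid uv\in L\}$ and $Lv^{-1}=\{u\mid uv\in L\}$.

Automata are non deterministic and may have several initial states. The left language of a state consists of the words leading to it from an initial state. Its right language consists of the words leading from it to a final state. A word $x$ *kills* a state, or a set of states, $Z$ if $\delta(Z,x)=\emptyset$.

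A *couple* of $L$ is a pair $[u,v]$ with $uv\in L$. A *witness* for it is a pair of words $u_1\in Lv^{-1}$, $v_2\in u^{-1}L$ such that $u_1v_2\notin L$. The length of this witness is $|u_1v_2|$. A couple with no witness is *characteristic*.

We call $[u,v]$ *thin* if $u^{-1}L=\{v\}$ or $Lv^{-1}=\{u\}$. Thin couples are characteristic. A couple $[u',v']$ *covers* $[u,v]$ if $uv'\in L$ and $u'v\in L$. In particular, two couples with a common first component, or a common second component, cover each other.

## 3 BiRFSA languages and their samples

An automaton recognizing $L$ is an RFSA if the right languages of its states are right residuals of $L$. Each regular language has a canonical RFSA [3]. An RFSA is a *biRFSA* if, in addition, the left languages of its states are left residuals of $L$. For a language $L$ recognized by a biRFSA we use the following facts.

* The canonical RFSA of $L$ is an NFA for $L$ with the least number of states ([9, Proposition 9], [10]). We call this number the *size* of $L$.
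* Its states are in bijection with the *representative couples* of $L$, the state of $[u,v]$ having left language $Lv^{-1}$ and right language $u^{-1}L$. Representative couples are characteristic. Every characteristic couple has the same two residuals as a representative couple, whose components are shortest words giving these residuals [9, Lemma 12 and Definition 13].

We denote by $p$ the greatest length of a component of a representative couple, with $p=0$ if $L=\emptyset$.

**Definition 2** ([9]) *A biRFSA language is $k$-characteristic if each of its couples $[u,v]$ is characteristic or has a witness of length at most $|uv|+k$. We write $\mathcal C_k$ for the family of these languages over $\Sigma$.*

Thus $\mathcal C_0\subseteq\mathcal C_k$. The next lemma restates the biRFSA property without reference to an automaton, in the spirit of [9,10].

**Lemma 3** *A regular language $L$ is a biRFSA language if and only if each of its couples is covered by a characteristic couple. In that case, each couple is covered by a representative couple.*

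**PROOF.** If $L$ is a biRFSA language and $uv\in L$, take the state reached after $u$ on an accepting path of the canonical RFSA. Its representative couple covers $[u,v]$.

Conversely, choose one characteristic couple $[u_q,v_q]$ for each of the finitely many pairs $q$ of residuals given by characteristic couples. Then, for all words $u$ and $v$,
$$uv\in L\iff \exists q\ (uv_q\in L\text{ and }u_qv\in L).\tag{1}$$
Make $q$ initial if $v_q\in L$ and final if $u_q\in L$. Put a transition from $q$ to $q'$ on the letter $e$ if $u_qev_{q'}\in L$. By (1) and induction on the length of words, $q$ has left language $Lv_q^{-1}$ and right language $u_q^{-1}L$. By (1) with $v=\varepsilon$, this automaton recognizes $L$. □

We now give the upper bound, which is essentially that of [9]. The passage from its first assertion to its second is standard; see [11, Proposition 1].

**Proposition 4** *If $K,L\in\mathcal C_k$ and $T_L\subseteq K\subseteq L$, then $K=L$. Moreover, some algorithm identifies $\mathcal C_k$ with characteristic samples of at most $|T_L|+2^{\sigma n^2+2n}$ words for targets $L$ of size at most $n$. For $n$ large enough, depending only on $\sigma$, this is at most $\sigma^{k+2^{n+1}}$.*

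**PROOF.** A representative couple $[u,v]$ of $L$ is a couple of $K$. If it were not characteristic in $K$, it would have a witness of length at most $2p+k$. The word $u_1v_2$ would belong to $(Lv^{-1})(u^{-1}L)\subseteq L$, hence to $T_L\subseteq K$, a contradiction.

We show by induction on $|y|$ that $yv\in L$ implies $yv\in K$, for every representative couple $[u,v]$ of $L$. For $y=\varepsilon$ we have $v\in T_L$. If $y=y'e$ with $e\in\Sigma$, cover $[y',ev]$ by a representative couple $[u',v']$. Then $y'v'\in K$ by induction, and $u'ev\in T_L$. As $[u',v']$ is characteristic in $K$, we get $yv\in K$. Finally, given $y\in L$, cover $[y,\varepsilon]$ by a representative couple $[u,v]$. Then $yv\in K$ and $u\in T_L$, so $y\in K$.

Membership in $\mathcal C_k$ is decidable for regular languages, since couples, covers and witnesses depend only on residuals. List $\mathcal C_k$ by increasing size, without repetition. On input $S$, return the first $K$ of size at most $\sum_{w\in S}(|w|+1)$ with $T_K\subseteq S\subseteq K$, or $\emptyset$ if there is none.

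For the sample of $L$, take $T_L$ and one word of $L\setminus K$ for each earlier $K$ not containing $L$. There are at most $2^{\sigma n^2+2n}$ earlier languages. Those containing $L$ are excluded by the first assertion. The language $L$ meets the size condition, because its representative couples are distinct factorizations of words of $T_L$.

Lastly, $L$ has at most $2^n-1$ non empty residuals on each side. Hence $p\le2^n-2$ and $|T_L|<\sigma^{2p+k+2}\le\sigma^{k+2^{n+1}-2}$. □

**Example 5** *Let $w\in\Sigma^n$ and $K=\Sigma^n\setminus\{w\}$. For a couple $[u,v]$ of $K$, write $w=w'w''$ with $|w'|=|u|$. If $u=w'$, the couple is characteristic. Otherwise it is covered by the characteristic couple $[u,w'']$. All witnesses have length $n$, so $K\in\mathcal C_0$. By Angluin's principle, every characteristic sample of $\Sigma^n$ for a learner of $\mathcal C_0$ is the whole of $\Sigma^n$.*

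To gain a second exponential, we shall delete exponentially long words. A deletion may turn a characteristic couple into one whose only witnesses come from the deleted word. By Definition 2, this is permitted only if the couple is itself long. We therefore need a state that has no short characteristic couple, in a language where every short non characteristic couple has a short witness.

## 4 Definition of the target languages

We begin with the counter. The *bit* of the letter $a$ is $0$, and that of any other letter is $1$.

**Definition 6** *Let $m\ge2$ and $N=m^2$. The* counter $C_m$ *has two states $z,\bar z$,* line states $\ell_1,\dots,\ell_N$, *and* control states $(j,\beta)\in\mathbb Z_m\times\{0,1\}$. *Its transitions on a letter of bit $e$ are as follows.*

* *The states $z$ and $\bar z$ go to $z$ if $e=0$, and to all states of $J=\{(0,0),\ell_2,\dots,\ell_N\}$ if $e=1$.*
* *For $i\ge2$, $\ell_i$ goes to $\ell_{i-1}$. The state $\ell_1$ goes to $z$ if $e=0$ and has no transition if $e=1$.*
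* *The state $(0,1)$ has no transition if $e=0$. In all other cases, $(j,\beta)$ goes to $(j+1,\beta')$ and* emits *a bit $o$, as in the table. When $o=1$, it also goes to $\ell_N$.*

| case | $o$ | $\beta'$ |
|---|---|---|
| $j\ne0$ | $e+\beta \bmod 2$ | $\beta(1-e)$ |
| $j=0,\ e=1$ | $1$ | $\beta$ |
| $j=0,\ e=0,\ \beta=0$ | $0$ | $1$ |

**Lemma 7** *Some word kills all states of $C_m$. The states $z$ and $\bar z$ are killed by the same words, and the least length $\tau_m$ of these words satisfies $\tau_m\ge\max(N,2^{N-m})$.*

**PROOF.** Call *block* a word of length $N$ with bit $1$ in positions $m+1,2m+1,\dots,N-m+1$. Its *value* is the number written in the positions not congruent to $1$ modulo $m$, least significant bit first. The greatest value is $V=2^{N-m}-1$.

Starting from $(0,0)$, the control states can read any block, with $\beta$ acting as the borrow of a subtraction. The emitted bits form a block with the same first bit.

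* If the first bit is $1$, the value is unchanged and the run ends in $(0,0)$.
* If the first bit is $0$ and the value is positive, the value decreases by one and the run ends in $(0,0)$.
* If the first bit and the value are $0$, the emitted bits are $01^{N-1}$ and the run ends in $(0,1)$.

At the end of the block, these emissions have made $\ell_i$ active exactly when the $i$-th emitted bit is $1$. An active $\ell_i$ leads to $z$ if the $i$-th following letter is $a$, and dies otherwise.

The word $a^{2m+N}$ maps the set of all states to $\{z\}$, and $b$ then gives $J$. Reading blocks with first bit $0$ and values $V,V-1,\dots,0$ gives $\{(0,1),\ell_2,\dots,\ell_N\}$. This set is killed by $ab^{N-1}$, which proves the first assertion.

The states $z$ and $\bar z$ have the same outgoing transitions. Let $x$ kill $z$, and consider the last time $z$ is active. The next letter activates $J$. The rest $y$ of $x$ kills $J$ without ever leading to $z$.

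We claim that, for $0\le t\le V$, we have $|y|\ge tN$ and the following states are active after $tN$ letters of $y$: the state $(0,0)$, and the states $\ell_i$ marking the bits $1$ of some block of value at least $V-t$. This holds for $t=0$. Assume it for some $t<V$. As $z$ is avoided, the next $N$ letters, so far as they exist, have bit $1$ in the marked positions. The control run survives them, so all $N$ letters exist. They form a block of value at least $V-t\ge1$, and the claim follows for $t+1$. Hence $|x|\ge NV+1$. □

Fix $m\ge m'\ge2$, and put $N=m^2$, $\tau=\tau_m$ and $\tau'=\tau_{m'}$. The *core* $(Q,\delta)$ is the disjoint union of three parts:

* the counter $C=C_m$;
* a copy $C'$ of $C_{m'}$ with all transitions reversed, whose states we write with primes;
* a state $s$ with a loop on every letter.

We define subsets $A_i,B_i$ of $Q$ for $1\le i\le r$. The first ones are
$$A_1=A_2=\{s,z\},\quad A_3=\{s,\bar z\},\qquad B_1=B_2=\{s,z'\},\quad B_3=\{s,\bar z'\}.$$
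For $i\ge4$ we have $A_i=B_i\subseteq Q\setminus\{s\}$, and these sets are of two kinds. We take the singleton of each state of $C\cup C'$ other than the interior states of the two lines. We also number the states of $C\cup C'$ in binary and take, for each position and each digit, the set of states with that digit in that position. Thus $r=O(m)$.

**Lemma 8**

1. *For distinct $q,q'\in Q$, there are $i,j\ge2$ with $q\in A_i$, $q'\in B_j$ and $A_i\cap B_j=\emptyset$.*
2. *For $q\ne s$, there are $i,j\ge4$ and $f,g<N$ such that $\delta(A_i,a^f)=\{q\}$ and $q$ is the only state from which $a^g$ leads into $B_j$.*

**PROOF.** (1) Two states other than $s$ differ in some digit. If $q=s$, choose $i\in\{2,3\}$ with $q'\notin A_i$, and separate $q'$ from the other state of $A_i$ by a digit. The case $q'=s$ is symmetric.

(2) For a line state $\ell_t$ of $C$, use $\{\ell_N\}$ with $f=N-t$ and $\{\ell_1\}$ with $g=t-1$. Line states of $C'$ are symmetric. For any other state, use its singleton with $f=g=0$. □

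The core will be entered and left by code words. Let $h$ be least with $2^{h-1}>r$, and let $c=2h+1$. Choose distinct words $\alpha_1,\dots,\alpha_r\in b\{a,b\}^{h-1}$ and distinct words $\gamma_0,\dots,\gamma_r\in\{a,b\}^{h-1}a$. The *entries* and *exits* are
$$E_i=b^h\alpha_ib,\qquad X_i=E_i^R\qquad(1\le i\le r).$$
They have length $c$, and they begin and end with $b$. A word of the form $E_ixX_j$ is *framed*. The *guards* are the words
$$G_0=b^ha\gamma_0,\qquad G_i=b^h\alpha_ia\gamma_i\quad(1\le i\le r)$$
and their reverses. No guard begins with an entry or ends with an exit.

**Lemma 9** *Let $K$ consist of all the guards and some framed words. Every factorization of a guard is a thin couple of $K$. For every proper prefix $u$ of an entry, there is a guard $u\hat v$ with $|\hat v|\le c$ and $K\hat v^{-1}=\{u\}$. The symmetric statement holds for proper suffixes of exits.*

**PROOF.** Write $G_i=\eta_i\gamma_i$. It is the only word of $K$ beginning with $\eta_i$, and the only one ending with $\gamma_i$. Hence its factorizations are thin. Given $u$, complete it to $G_0$ if $|u|\le h$. Otherwise complete it to $G_i$, where $u$ is a prefix of $E_i$. In both cases $\hat v$ has length at most $c$ and ends with the corresponding word $\gamma_i$. The rest follows by reversal. □

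**Definition 10** *A* counter word *is a word $E_ixX_j$ such that $x$ labels a path from $A_i$ to $B_j$ in $C\cup C'$. The* target $L=L_{m,m'}$ *consists of the guards, the counter words, and the* loop words $E_ixX_j$ *with $i,j\le3$ and $x\in\Sigma^*$.*

No counter word has $i,j\le3$, since no path joins $C$ to $C'$.

**Lemma 11** *The target is recognized by an NFA with $m^2+m'^2+O(m)$ states.*

**PROOF.** Add to the core a tree reading the words $b^h\alpha_i$ from an initial root, and a tree reading the words $\gamma_i$ towards a final root. From the node $b^h\alpha_i$, go to the states of $A_i$ on $b$, and to the start of $\gamma_i$ on $a$. From the node $b^h$, go to the start of $\gamma_0$ on $a$. Add the mirror image of this construction for the sets $B_j$. The four trees have $O(2^h)=O(m)$ states. □

## 5 Construction of k-characteristic sublanguages

Fix $k\ge0$ and put
$$d=\tau+\tau'+k.$$
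We want to delete words of $E_1\Sigma^dX_1$ from $L$ while preserving any prescribed finite set of its other words. We shall keep finitely many loop words, and use a few much longer words of $L$ to restore the biRFSA property.

By Lemma 7, there is a word $\mu$ that ends with $a^c$ and labels no path of $C$. There is likewise a word $\mu'$ that begins with $a^c$ and labels no path of $C'$.

**Definition 12** *Let $\emptyset\ne W\subseteq\Sigma^d$ and $H\ge|\mu|+|\mu'|+2d$. Put $U=\Sigma^{\le H}\,\mathrm{pref}(\mu)$. The language $K_{W,H}$ consists of*

* *the guards and the counter words;*
* *the* loop words $E_ixX_j$ *with $i,j\le3$ and $x\in U$, except those of $E_1WX_1$;*
* *the* long words
$$\lambda_{i,x}=E_i\,x\,\mu\,a^{t}\,b\,a^{t}\,\mu'\,X_1\qquad(i\le3,\ x\in\Sigma^{\le H}),$$
*where the numbers $t=t(i,x)$ are distinct positive multiples of $3H$.*

The set $U$ is closed under prefixes and suffixes, and its words have length at most $H+|\mu|\le2H$. The language $K_{W,H}$ is regular, and
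$$(L\cap\Sigma^{\le H})\setminus E_1WX_1\ \subseteq\ K_{W,H}\ \subseteq\ L\setminus E_1WX_1.\tag{2}$$

In this section, $K$ denotes either $K_{W,H}$ or $L$. When $K=L$, we set $U=\Sigma^*$ and there are no long words. The counter words and the loop words of $K$ are called *ordinary*.

**Lemma 13** *A common prefix of length at least $c$ of a long word and an ordinary word belongs to some $E_iU$. A common suffix of length at least $c$ belongs to $UX_1$. Every factorization of a long word is a thin couple.*

**PROOF.** Let $u$ be such a prefix of $\lambda=\lambda_{i,x_0}$ and of the ordinary word $E_ixX_j$. If $u$ is a prefix of $E_ix_0\mu$, we are done. Otherwise $E_ix_0\mu$ is a proper prefix of $E_ixX_j$. The word $\mu$ ends with $a^c$, whereas $X_j$ has length $c$ and begins with $b$. So $X_j$ starts after this occurrence of $\mu$, and $x_0\mu$ is a prefix of $x$.

As $i\le3$ and $\mu$ labels no path of $C$, the word $E_ixX_j$ is not a counter word. Hence $x\in U$ and $|x_0\mu|\le|x|\le2H$. In position $c+|x|+1$, the word $\lambda$ has the letter $a$ and the ordinary word has the letter $b$. Thus $u$ is a prefix of $E_ix$, and $u\in E_iU$. The proof for suffixes is the mirror image, with $\mu'$ in place of $x_0\mu$.

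The central $b$ of a long word is its first letter other than $a$ after position $c+2H$. Its position is $c+|x_0\mu|+t+1$, which determines $t$. So the prefix ending with this $b$ is a prefix of no other long word. The suffix $ba^t\mu'X_1$ also determines $t$. This prefix and this suffix are too long to be shared with an ordinary word, by the first two assertions, and they are not shared with a guard. In any factorization $\lambda=uv$, either $u$ begins with this prefix or $v$ ends with this suffix. Hence $[u,v]$ is thin. □

For $q\in Q$, put
$$\mathsf{Pre}_q=\{E_ix\mid q\in\delta(A_i,x)\},\qquad \mathsf{Post}_q=\{yX_j\mid\delta(q,y)\cap B_j\ne\emptyset\}.$$
Then
$$\mathsf{Pre}_q\,\mathsf{Post}_q\subseteq K\quad\text{if } q\ne s\text{ or }K=L.\tag{3}$$
For $u=E_ix$, let $P(u)$ be the set of states $q$ with $u\in\mathsf{Pre}_q$, from which $s$ is removed if $x\notin U$. For $v=yX_j$, let $P'(v)$ be the set of states $q$ with $v\in\mathsf{Post}_q$, from which $s$ is removed if $y\notin U$. If $uv$ is ordinary and $|u|,|v|\ge c$, then $P(u)\cap P'(v)\neq\emptyset$.

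**Lemma 14** *Let $u$ be a prefix of an ordinary word, with $|u|\ge c$.*

1. *If $j\ge2$ and $P(u)\cap B_j\ne\emptyset$, then $uX_j\in K$.*
2. *Every word of $u^{-1}K$ of length at least $c$ belongs to $\mathsf{Post}_q$ for some $q\in P(u)$.*

*The symmetric statements hold for a suffix $v$, with $P'(v)$, $A_i$, $E_iv$ and $\mathsf{Pre}_q$.*

**PROOF.** (1) A common state other than $s$ makes $uX_j$ a counter word. The common state $s$ makes it a loop word, which has not been deleted because $j\ne1$.

(2) Let $u=E_ix$ and $uv'\in K$ with $|v'|\ge c$. The word $uv'$ is not a guard. If it is a counter word, take the state reached after $x$ on its path. Otherwise $u\in\mathsf{Pre}_s$ and $v'\in\mathsf{Post}_s$. Moreover $x\in U$, by prefix closure if $uv'$ is a loop word, and by Lemma 13 if it is a long word. So $s\in P(u)$. The same arguments apply to suffixes. □

We can now prove the main result of this section.

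**Proposition 15** *The target $L$ belongs to $\mathcal C_0$, and every $K_{W,H}$ belongs to $\mathcal C_k$.*

**PROOF.** Lemma 14(2) and (3) give the following test.

> (∗) Let $uv$ be ordinary, with $|u|,|v|\ge c$ and $P(u)=P'(v)=\{q\}$. Assume that $u^{-1}K$ and $Kv^{-1}$ contain no word shorter than $c$, and that $q\ne s$ or $K=L$. Then $[u,v]$ is characteristic.

*The biRFSA property.* For $q\ne s$, put $u_q=E_ia^f$ and $v_q=a^gX_j$, with $i,j,f,g$ as in Lemma 8(2). When $K=L$, also put
$$u_s=E_1x_sa^c,\qquad v_s=a^cy_sX_1,$$
where $x_s$ and $y_s^R$ are shortest words killing $z$ in $C_m$ and $C_{m'}$ respectively. In each case $P(u_q)=P'(v_q)=\{q\}$.

If $u_qv'\in K$ with $|v'|<c$, this word is framed, and the first letter of its exit lies in the final factor $a^f$ or $a^c$ of $u_q$. This is impossible, since that letter is $b$. Symmetrically, $Kv_q^{-1}$ has no word shorter than $c$. So $[u_q,v_q]$ is characteristic by (∗).

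Now let $[u,v]$ be any couple of $K$. We cover it by a characteristic couple.

* If $uv$ is a guard or a long word, the couple is thin and covers itself.
* If $uv$ is ordinary and $|u|<c$, it is covered by the thin couple $[u,\hat v]$ of Lemma 9. The case $|v|<c$ is symmetric.
* If $uv$ is a counter word and $|u|,|v|\ge c$, let $q$ be the state of its path at the cut. Then $[u_q,v_q]$ covers $[u,v]$ by (3).
* Let $uv$ be a loop word with $|u|,|v|\ge c$. If $K=L$, use $[u_s,v_s]$. Otherwise $u\in E_iU$ with $i\le 3$, so $u$ is a prefix of a long word $uv'$. The thin couple $[u,v']$ covers $[u,v]$.

By Lemma 3, $K$ is a biRFSA language.

*The witnesses.* Let $[u,v]$ be a non characteristic couple of $K$. It is not thin, so $uv$ is ordinary and $|uv|\ge2c$. In the first three cases below we find a witness of length at most $2c$.

*Case 1: $|u|<c$ or $|v|<c$.* By symmetry, assume $|u|<c$. As the couple is not thin, $Kv^{-1}$ contains a word $u'\ne u$. If $|u'|<c$, put $u_1=u'$. Otherwise $P'(v)\ne\emptyset$ by Lemma 14(2). Every state lies in some $A_i$ with $i\ge2$, so Lemma 14(1) gives an entry $u_1\in Kv^{-1}$. In both cases $u_1\ne u$ and $|u_1|\le c$. With the word $\hat v$ of Lemma 9, it forms a witness.

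From now on $u=E_ix$ and $v=yX_j$.

*Case 2: there are distinct states $q\in P'(v)$ and $q'\in P(u)$.* Lemma 8(1) gives $i',j'\ge2$ with $q\in A_{i'}$, $q'\in B_{j'}$ and $A_{i'}\cap B_{j'}=\emptyset$. By Lemma 14(1), $E_{i'}v$ and $uX_{j'}$ belong to $K$. But $E_{i'}X_{j'}\notin L$.

In the remaining cases, $P(u)=P'(v)=\{q\}$ for some $q$.

*Case 3: $u^{-1}K$ or $Kv^{-1}$ contains a word shorter than $c$.* By symmetry, let $v_2\in u^{-1}K$ be such a word. Lemma 14(1) gives an entry $u_1\in Kv^{-1}$. The word $u_1v_2$ begins with an entry and is too short to be framed, so it is not in $K$.

*Case 4: none of the above.* By (∗), we have $q=s$ and $K=K_{W,H}$. In particular, this case does not occur for $L$, and $L\in\mathcal C_0$.

Here $i,j\le3$ and $xy\in U$. Since $P(u)$ and $P'(v)$ contain no counter state, $|x|\ge\tau$ and $|y|\ge\tau'$. Choose $w\in W$. We claim that it has a factorization $w=x_1y_2$ with
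$$x_1y\in U\setminus W\quad\text{and}\quad xy_2\in U\setminus W.$$

* If $|y|>H-d$, then $|x|<|\mu|+d$. Take $x_1=\varepsilon$. We have $y\in U$, $|y|>d$ and $d<|xw|\le H$.
* If $|x|>H-d$, take $y_2=\varepsilon$ and argue symmetrically.
* Otherwise, choose $|x_1|\in\{0,1,2\}$ different from $d-|y|$ and from $|x|$, which is possible as $d\ge2$. Both words then have length at most $H$ and different from $d$.

Put $u_1=E_1x_1$ and $v_2=y_2X_1$. The words $u_1v$ and $uv_2$ are loop words of $K$, whereas $u_1v_2=E_1wX_1\notin K$. The length of this witness is
$$2c+\tau+\tau'+k\le|uv|+k.\qquad\square$$

## 6 Lower bounds for identification from positive data

**Proposition 16** *For any learner identifying $\mathcal C_k$, every characteristic sample of $L_{m,m'}$ contains $E_1\Sigma^dX_1$, where $d=\tau_m+\tau_{m'}+k$.*

**PROOF.** Suppose that a characteristic sample $S_L$ omits $E_1wX_1$ with $w\in\Sigma^d$. For $H$ large enough, $K=K_{\{w\},H}$ satisfies $S_L\subseteq K\subsetneq L$, by (2). By Proposition 15, $K$ has a characteristic sample $S_K$. On input $S_L\cup S_K$, the learner must describe both $L$ and $K$, a contradiction. □

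**Theorem 17** *Fix an alphabet of $\sigma\ge2$ letters. There is a constant $\kappa$ such that, for every sufficiently large $n$, some $L\in\mathcal C_0$ of size at most $n$ has the following property. For every $k\ge0$ and every learner identifying $\mathcal C_k$, each characteristic sample of $L$ has at least*
$$\sigma^{\,k+2^{\,n-\kappa\sqrt n}}$$
*words. Conversely, for every $k$, some algorithm identifies $\mathcal C_k$ with samples of at most $\sigma^{k+2^{n+1}}$ words for all targets of size at most $n$, when $n$ is sufficiently large.*

**PROOF.** Take $m'=2$ and the greatest $m$ for which the automaton of Lemma 11 has at most $n$ states. Then $L_{m,2}$ has size at most $n$, and $m^2-m\ge n-O(\sqrt n)$. By Lemma 7, $d\ge k+2^{m^2-m}$. Propositions 16 and 4 give the two bounds. □

With two equal counters, we can compare the compulsory words directly with the sample of [9].

**Theorem 18** *Fix an alphabet of $\sigma\ge2$ letters. For infinitely many $n$, some $L\in\mathcal C_0$ of size $n$ satisfies $p\ge2^{n/2-O(\sqrt n)}$ and has the following property. For every $k\ge0$ and every learner identifying $\mathcal C_k$, each characteristic sample $S_L$ satisfies*
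$$|S_L\cap T_L|\ \ge\ \sigma^{\,2p+k-O(\log n)}\ \ge\ \frac{|T_L|}{n^{O(1)}}.$$
*The implied constants depend only on $\sigma$.*

**PROOF.** Take $L=L_{m,m}$. We first show that
$$\tau+c\le p\le\tau+2c.\tag{4}$$
The covering couples used for $L$ in Proposition 15 are the factorizations of guards and the couples $[u_q,v_q]$. Their components have length at most $\tau+2c$, since $N\le\tau$. Two characteristic couples that cover each other have the same residuals. The components of a representative couple are shortest for their residuals, so the upper bound follows.

For the lower bound, let $[u,v]$ be the representative couple with the residuals of $[u_s,v_s]$. Then $X_1\in u^{-1}L\subseteq\mathsf{Post}_s$. Thus $u=E_ix$ for some $i$ and $x$, and $P(u)\ne\emptyset$. A state $q\ne s$ in $P(u)$ would give $uX_j\in L$ for some $j\ge4$, although $X_j\notin\mathsf{Post}_s$. So $P(u)=\{s\}$, the word $x$ kills $z$ or $\bar z$, and $|u|\ge\tau+c$.

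Let $n$ be the size of $L$. From $2^{m^2-m}\le p<2^n$ and Lemma 11, we get $m^2-m<n\le2m^2+O(m)$. Hence $n$ tends to infinity with $m$, $p\ge2^{n/2-O(\sqrt n)}$, and $c=O(\log n)$.

The words given by Proposition 16 have length $2c+2\tau+k$, which is at most $2p+k$ by (4). They therefore belong to $T_L$. Their number is $\sigma^{2\tau+k}\ge\sigma^{2p+k-4c}$, while $|T_L|<\sigma^{2p+k+2}$. □

In Gold's original setting [5], the learner reads a *text*, that is, an enumeration of the target, and may use the order of the examples. It identifies a language if, on each text for it, its hypotheses are eventually correct. Our construction applies there too.

**Corollary 19** *Let $L$ be the target of Theorem 17. Any learner identifying $\mathcal C_k$ from texts proposes at least $\sigma^{k+2^{n-\kappa\sqrt n}}$ distinct incorrect languages on some text for $L$.*

**PROOF.** Enumerate $\Sigma^d$ as $w_1,\dots,w_D$ and put $W_t=\{w_t,\dots,w_D\}$. We build the text in stages $t=1,\dots,D$. Before stage $t$, the finite sequence already built lies in $L\setminus E_1W_tX_1$. By (2), it lies in $K_t=K_{W_t,H}$ for some $H$. Extend it along a text for $K_t$ until the learner proposes $K_t$. Since $W_{t+1}\subseteq W_t$, the next stage can begin. After stage $D$, append an enumeration of $L$. The languages $K_1,\dots,K_D,L$ are distinct, because they have distinct intersections with $E_1\Sigma^dX_1$. □

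## 7 Conclusion and Prospects

Over any fixed alphabet with at least two letters, identifying the $k$-characteristic biRFSA languages requires doubly exponentially many positive examples in the worst case. On some targets, the sample of [9] is optimal up to a factor polynomial in the number of states. A substantially better worst-case guarantee therefore requires a different family, such as the ordered biRFSA languages of [9], or additional information.

Two questions remain. The first is whether the term $\kappa\sqrt n$ in Theorem 17 can be replaced by a constant. A better counter alone would not suffice, since the entries, exits and guards also use states. The second concerns the measure of size. We have used the canonical RFSA, as in [9], and the minimal DFAs of our targets are exponentially larger. We do not know the worst-case sample size as a function of the size of the minimal DFA.
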